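# Responding to Revisions: Gap-Optimal Simple Regret for Contextual Bandits with Any Number of Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experiment that is run to learn a treatment policy can usually be redesigned only a few times. We ask what simple regret $M$ batches can reach in a stochastic contextual bandit, given the distribution of the gaps between arms. We determine the answer, up to logarithmic factors, for every gap distribution and every $M$. One algorithm attains it with $M$ regression calls and no knowledge of the gaps. The matching lower bound uses instances that have, at every tolerance, the prescribed number of near-optimal arms up to a factor of two. For many evenly spaced arms, the optimal rates with one to four batches are $T^{-1/3}$, $T^{-3/7}$, $T^{-8/17}$ and $T^{-20/41}$. With $K$ arms, $\Theta(\log\log K)$ batches are necessary and sufficient to match fully sequential experiments. The algorithm favors arms whose estimates have just been revised, and we show that designs which only favor better-looking arms cannot share its guarantee.

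## 1 Introduction

Adaptive experiments learn good treatment policies by moving samples toward the arms that are still plausible at each context. Krishnamurthy, Zhan, Athey and Brunskill [12] quantified this benefit for general reward model classes $\mathcal F$. They assume that

$$
\Pr_x\big(\text{at most } A \text{ arms are within } \Delta_* \text{ of the best arm at } x\big)\ge 1-\lambda. \tag{1}
$$

For large $T$, their algorithm RAPR then has simple regret about $\sqrt{(A+K\lambda)\xi}$, where $\xi=\ln|\mathcal F|/T$. A uniformly randomized trial guarantees $\sqrt{K\xi}$.

Two features of this bound prompt our question. It gets worse when every arm is listed twice, although the problem has not changed. Also, its lower-order term is evaluated $\lceil\log_2\log_2K\rceil$ epochs in the past, which suggests that a design must be revised several times before it can exploit the gaps. We ask: *given the whole distribution of the gaps, what simple regret can be reached with $M$ batches?*

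**Types of guarantees.** Condition (1) only caps the number of near-optimal arms. We work with the *gap law* $\nu$, the distribution of the sorted vector of gaps at a random context. Our upper bound holds instance by instance. Our lower bound is worst case over model classes of a given size, but it keeps the gap law essentially fixed.

**Overview of our guarantees.** We define an explicit rate $\rho_M(\nu,\xi)$, attain it (Theorem 1), and show that it cannot be improved beyond logarithmic factors (Theorem 2). There are three main consequences.

- Under (1), two batches attain the minimax rate, which improves on the bound of [12] (Corollary 1).
- When the gaps follow a power law and there are many arms, we obtain the exact exponent of $T$ for every $M$ (Corollary 2).
- Over all gap laws, order $\log\log K$ batches are necessary and sufficient for the sequential rate (Corollary 3).

**Types of CB algorithms.** Conformal arm sets [12] and inverse gap weighting [17] produce *monotone* designs. An arm that has looked worse than another in every fitted model is never sampled more often. From three batches on, monotone algorithms can lose a power of $K$ (Proposition 1).

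**Overview of our algorithm.** After each batch, an arm gains weight inversely proportional to its estimated rank. It gains further weight proportional to the squared change in its estimate. A regression fit can be badly wrong on only a few arms, so a large revision singles out an arm even when its rank is still mediocre. The final policy maximizes estimated reward minus a multiple of its *cover*, the variance proxy used in [12].

**Other related work.** Li et al. [14] give an instance-dependent PAC bound for a fixed policy class, with a matching lower bound for exact identification. Their bound needs no reward model and can exploit the structure of the class. It does not cover a prescribed number of batches, and it can be far from optimal when good arms are plentiful. With one context, all $K$ policies, $A\ge2$ optimal arms and all other gaps equal to $u$, their complexity is at least $(A-1)/\epsilon^2$, whereas ours is $\tilde O(K/(Au\epsilon))$. Pacchiano et al. [15] separate static from adaptive designs under function approximation. Erez et al. [5] obtain optimal rates for sparse rewards. Zhu and Mineiro [20] exploit many optimal arms for cumulative regret.

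Without contexts, the benefit of many good arms is known [4, 11, 19], and our stall cost below has the form of the complexity in [19]. Batched pure exploration without contexts is studied in [2, 10, 18].

We borrow several tools. Inverse-rank sampling is from Abbasi-Yadkori et al. [1]. Sampling where two fits differ resembles query by committee [16]. The final policy is a $\chi^2$-regularized one, as in [9], and its penalty is chosen in the spirit of Lepski [13]. The offset form of $\rho_M$ follows the decision-estimation coefficient [6]. The lower bound combines independent context blocks [7, 12] with a batchwise change of measure [8].

### 1.1 Stochastic Contextual Bandits

There are $K=2^L\ge2$ arms. Any finite problem can be put in this form by listing some arms twice. In each of $T$ rounds, a context $x$ and a reward vector in $[0,1]^K$ are drawn from a fixed distribution, independently across rounds. The learner sees $x$, picks an arm and sees that arm's reward.

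Let $f^*(x,a)$ be the conditional mean reward, and let $g(x,a)=\max_bf^*(x,b)-f^*(x,a)$ be the gap. Sorting the gaps at $x$ gives the *gap vector* $\Delta(x)$, with $0=\Delta_1\le\dots\le\Delta_K$. Its distribution is the gap law $\nu$.

**Objectives.** The learner outputs a randomized policy $q(a|x)$. Its simple regret is
$$\mathrm{Reg}(q)=\mathbb E_x\sum_aq(a|x)g(x,a).$$
An *$M$-batch algorithm* splits the rounds into at most $M$ consecutive batches. The length of a batch and the arms played in it may depend on a random seed, on all $T$ contexts, and on rewards from earlier batches only. Taking $M=T$ allows every sequential algorithm.

**Definition 1 (Neighbors).** A gap vector $\Delta'$ is a *neighbor* of $\Delta$ if each $\Delta'_k$ equals $\Delta_l$ for some $l\in[k/2,2k]$. A law $\nu'$ is a neighbor of $\nu$ if the two can be coupled so that this holds almost surely.

A neighbor introduces no new gap values. At every tolerance, it has the same number of near-optimal arms up to a factor of two and rounding.

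### 1.2 Oracle Assumptions

**Assumption 1 (Estimation oracle).** For a known function $\xi(n,\delta)$, the following holds for every kernel $p$. From $n$ independent samples collected with $p$, the oracle returns a $[0,1]$-valued model $\hat f$ such that, with probability at least $1-\delta$,
$$\mathbb E_x\sum_ap(a|x)\big(\hat f(x,a)-f^*(x,a)\big)^2\le\xi(n,\delta).$$

If $f^*$ lies in a finite class $\mathcal F$, least squares satisfies this with $\xi(n,\delta)=O(\ln(|\mathcal F|/\delta)/n)$ [3, 17]. A known bound on misspecification can be included in $\xi$.

## 2 Algorithm

Let $n=\lfloor T/(M+1)\rfloor\ge1$, let $\Gamma$ be the set of powers of two in $[1,2n]$, and put
$$\bar\xi=\xi\big(n,\delta/(2M)\big)+\ln(2|\Gamma|^2/\delta)/n,\qquad Z=1+M\Big(1+\sum_{k=1}^K\frac1k\Big).$$

> **Algorithm 1: Rank and Revision**
>
> 1. Set $W_0\equiv0$, $\hat f_0\equiv0$ and $W_1\equiv1/K$.
> 2. For $j=1,\dots,M$: collect $n$ samples with $p_j(a|x)\propto W_j(a|x)$, fit $\hat f_j$ on them, and define $W_{j+1}$ by (2).
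> 3. Attach the remaining rounds to the last batch. Hold out $n$ of their contexts and ignore their rewards.
> 4. Output $q_{\hat\gamma}$, defined by (3) and (4).

**Ranks and revisions.** Let $\mathrm{rank}_j(x,a)\in[K]$ be the position of $a$ when $\hat f_j(x,\cdot)$ is sorted in decreasing order, with ties broken by index. Set

$$
W_{j+1}(a|x)=W_j(a|x)+\frac1{\mathrm{rank}_j(x,a)}+\frac{W_{j-1}(a|x)\big(\hat f_j(x,a)-\hat f_{j-1}(x,a)\big)^2}{\sum_bW_{j-1}(b|x)\big(\hat f_j(x,b)-\hat f_{j-1}(x,b)\big)^2}. \tag{2}
$$

The last fraction is read as $1/K$ when its denominator is zero. For $j\le M+1$, the total $\sum_aW_j(a|x)$ does not depend on $x$ and is at most $Z$. The weights $W_{M+1}$ are used only in the analysis. Data collection involves no confidence widths or tuning parameters.

**Cover-penalized policies.** For $\gamma>0$, define

$$
q_\gamma(\cdot|x)=\arg\max_{q}\Big\{\sum_aq(a)\hat f_M(x,a)-\frac1\gamma\sum_a\frac{q(a)^2}{W_M(a|x)}\Big\}, \tag{3}
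$$

where $q$ ranges over distributions on the arms. Averaged over contexts, the penalty is proportional to the cover $V(p_M,q)$ of [12]. Let $\hat R(q)$ be the average of $\sum_aq(a|x)\hat f_M(x,a)$ over the held-out contexts, and choose

$$
\hat\gamma\in\arg\max_{\gamma\in\Gamma}\big\{\hat R(q_\gamma)-2\gamma Z\bar\xi\big\}. \tag{4}
$$

**Computation.** The algorithm makes $M$ oracle calls. The solution of (3) is $q_\gamma(a|x)=\frac\gamma2W_M(a|x)(\hat f_M(x,a)-\tau)_+$ for a normalizing threshold $\tau$. Given the fitted values, all kernels at a context can therefore be computed by sorting.

## 3 Main Results

The rate is governed by the cheapest way to hide the best arms.

**Definition 2 (Stalls and ladders).** Fix a gap vector $\Delta$ and an index $i\in\{2,\dots,K\}$. Its *value* is $u=\Delta_i$, and its *foot* is the power of two $m$ with $m<i\le2m$. A *size* is a power of two $k\in[m,K/2]$. Put $v(k)=\max(u,\Delta_k)$.

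- A *stall* is a size $k$. Its cost is $m\,v(k)^2/k$.
- A *ladder* is a sequence of sizes $k_0>k_1>\dots>k_M=m$. With $k_{M+1}=m$, its cost is
$$\max_{1\le j\le M}\ \frac{k_{j+1}}{k_{j-1}}\,v(k_j)^2 .$$

We call the $j$-th term of this maximum *rung $j$*. Let $c_M(\Delta,i)$ be the least cost of a stall or ladder, and define

$$
\psi_M(\Delta,\gamma)=\max\{\Delta_i:\gamma\,c_M(\Delta,i)\le\Delta_i\},\qquad
\rho_M(\nu,\xi)=\inf_{\gamma>0}\big\{\gamma\xi+\mathbb E_{\Delta\sim\nu}\,\psi_M(\Delta,\gamma)\big\},
$$

where $\max\emptyset=0$. There are no ladders when $M\ge L$, and we then write $c_\infty,\psi_\infty,\rho_\infty$.

A cost measures information per sample. In a stall, the best $m$ arms are hidden among about $k$ arms. In a ladder, batch $j$ narrows the candidates from $k_{j-1}$ arms to $k_j$ arms. It fails to notice that about $k_{j+1}$ of these are better than the rest.

**Theorem 1.** *Suppose Assumption 1 holds. On every instance, with probability at least $1-\delta$, Algorithm 1 satisfies*
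$$\mathrm{Reg}(q_{\hat\gamma})\le C M^3\ln^2(K)\,\rho_M(\nu,\bar\xi),$$
*where $\nu$ is the gap law of the instance and $C$ is a universal constant.*

**Theorem 2.** *Let $\nu$ be a gap law with $\Delta_K\le1/2$ almost surely. Let $J=M+1$ if $M<L$, let $J=1$ otherwise, and let $F\ge K^J$. For every $T$ there are a context distribution, a class $\mathcal F$ with $|\mathcal F|\le F$, and a neighbor $\nu'$ of $\nu$ with the following properties. Every model in $\mathcal F$ has gap law exactly $\nu'$. Every $M$-batch algorithm has, for some $f^*\in\mathcal F$ with Bernoulli rewards,*
$$\mathbb E\,\mathrm{Reg}\ge\frac{\rho_M(\nu,\ln F/T)}{1536\,J\ln K}.$$

**Near optimality of Rank and Revision.** Lemma 5 shows that $\rho_M(\nu',\xi)\le4\rho_M(\nu,\xi)$ for every neighbor $\nu'$. Take $\nu$ and $F$ as in Theorem 2, and consider all realizable problems with $|\mathcal F|\le F$ whose gap law is a neighbor of $\nu$. Their minimax $M$-batch simple regret is therefore
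$$\tilde\Theta\big(\rho_M(\nu,\ln F/T)\big),$$
where the tilde hides powers of $\log K$ and $\log T$. For the upper bound, run Algorithm 1 with $\min(M,L)$ batches and $\delta=1/T$. The failure event adds at most $\mathbb E\Delta_K/T$, which is absorbed by Lemma 4(a).

We now evaluate the rate. If every context has $A<K$ optimal arms and all other gaps equal $u$, then $\rho_M\asymp\min\{u,K\xi/(Au)\}$. Here more optimal arms make the problem easier. The worst case under (1) is as follows.

**Corollary 1.** *Let $M\ge2$, $A\in[K]$, $0<\Delta_*\le1/4$ and $K\xi\le1/4$. The supremum of $\rho_M(\nu,\xi)$ over gap laws satisfying (1) is, up to universal constants,*
$$\min\Big\{\sqrt{K\xi},\ \sqrt{(A-1+K\lambda)\xi}+\frac{K\xi}{\Delta_*}\Big\}.$$
*This order is attained by laws with $\Delta_K\le1/2$.*

Under realizability and with $\omega=K$, the gap-dependent bound of [12] is $\sqrt{(A+K\lambda)\xi}+K\xi^{3/4}/\sqrt{\Delta_*}$, using order $\log T$ epochs. Two batches thus give a smaller second term, and give a $1/T$ rate when $A=1$ and $\lambda=0$. More batches help when the gaps occupy many scales.

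**Corollary 2.** *Fix $\alpha>0$ and $M$. Let every context have $\Delta_k=\frac12(k/K)^\alpha$ for $k\ge2$. Define $Q_{-1}=Q_0=1$ and $Q_{l+1}=2\alpha Q_l+Q_{l-1}$. For $1/K\le\xi\le1$,*
$$\rho_M(\nu,\xi)\asymp\xi^{\,r},\qquad r=\min\Big\{\alpha,\ \frac12-\frac1{2Q_M}\Big\},$$
*with constants depending only on $\alpha$ and $M$.*

As $M$ grows, $r$ tends to $\min(\alpha,1/2)$, the exponent known for infinitely many arms without contexts [4]. We call the case $\alpha=1$ *evenly spaced*. For this case put $S_M=(Q_M-1)/2$, which grows like $(1+\sqrt2)^M$.

| $M$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $S_M$ | 1 | 3 | 8 | 20 | 49 |
| $r$ | 1/3 | 3/7 | 8/17 | 20/41 | 49/99 |

**Corollary 3.** *If $M\ge2\log_2\log_2K+1$, then $\rho_M\le2\rho_\infty$ for every $\nu$ and $\xi$. For evenly spaced gaps and any $M$, some $\xi\in[K^{-3},1]$ gives $\rho_M\ge\frac18K^{1/S_M}\rho_\infty$.*

So coming within polylogarithmic factors of the sequential rate for all gap laws takes $\Theta(\log\log K)$ batches. A doubly logarithmic number of redesigns is unnecessary under (1), but unavoidable in general.

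Finally, we show that the revision term in (2) is needed. Call an algorithm *monotone* if $p_1$ is uniform and
$$p_{j+1}(a|x)\ge p_{j+1}(b|x)\quad\text{whenever }\hat f_l(x,a)>\hat f_l(x,b)\text{ for all }1\le l\le j.$$
Here $1\le j\le M$, and $p_{M+1}$ denotes the output. RAPR's kernels with a greedy output are monotone, and so is Algorithm 1 without its revision term.

**Proposition 1.** *Fix $M\ge3$ and consider one context with evenly spaced gaps. For some $\xi$ there are fitted models, each with squared error at most $\xi$ under the kernel of its batch, on which every monotone algorithm has simple regret*
$$\Omega_M\big(K^{1/(2^M-1)-1/S_M}\big)\cdot\rho_M(\nu,\xi).$$
*The exponent is positive.*

Hence the guarantee of Theorem 1 cannot be derived from Assumption 1 for any monotone algorithm.

**Conclusion.** The gap law and the number of batches determine simple regret through one explicit rate. A design that responds to both ranks and revisions attains that rate without knowing the law.

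**Limitations.** Our bounds match only up to logarithmic factors, and the lower bound is for a neighbor of $\nu$ rather than for $\nu$ itself. A particular model class may be easier than the worst class of its size. Unlike RAPR, Algorithm 1 does not control cumulative regret, handle continuous arms, or adapt to unknown misspecification.

## A Expanded Notations

When a context $x$ is fixed, we drop it from the notation. Put
$$e_j(a)=\hat f_j(a)-f^*(a),\qquad s^2=\max_{1\le j\le M}\sum_aW_j(a)e_j(a)^2,\qquad \|q\|^2=\sum_a\frac{q(a)^2}{W_M(a)}.$$
We write $W_j(G)=\sum_{a\in G}W_j(a)$, and $\langle\cdot,\cdot\rangle$ for the ordinary inner product over arms.

The objective in (3) is quadratic. Its first-order optimality condition gives, for every distribution $q'$,

$$
\langle q_\gamma-q',\hat f_M\rangle\ \ge\ \frac1\gamma\Big(\|q_\gamma\|^2-\|q'\|^2+\|q_\gamma-q'\|^2\Big). \tag{5}
$$

## B Bounding Simple Regret

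### B.1 High Probability Events

Apply Assumption 1 to each batch, conditionally on the earlier ones. With probability at least $1-\delta/2$,

$$
\mathbb E_x\sum_aW_j(a|x)e_j(x,a)^2\le Z\bar\xi\quad\text{for all }j\le M,\qquad\text{and hence}\quad\mathbb E_xs^2\le MZ\bar\xi. \tag{6}
$$

For $\gamma>\gamma'$, let $D(x)=\langle q_\gamma-q_{\gamma'},\hat f_M\rangle$ and $N(x)=\|q_\gamma\|^2-\|q_{\gamma'}\|^2$. Optimality of the two policies gives $N/\gamma\le D\le N/\gamma'$, so $N\ge0$. By (5),

$$
\|q_\gamma-q_{\gamma'}\|^2\le\gamma D(x),\qquad 0\le D(x)\le1. \tag{7}
$$

Let $\bar D=\mathbb E_xD(x)$ and $\hat D=\hat R(q_\gamma)-\hat R(q_{\gamma'})$. The held-out contexts are independent of the fitted models. Use $\mathbb Ee^{\pm D}\le\exp((e^{\pm1}-1)\bar D)$, Markov's inequality and a union bound. With probability at least $1-\delta/2$, all pairs in $\Gamma$ satisfy

$$
\hat D\le2\bar D+\bar\xi,\qquad\bar D\le2\hat D+2\bar\xi. \tag{8}
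$$

### B.2 Inductive Argument

The next lemma is deterministic. If the fits are accurate at a context but the best arms receive little weight, then the gap vector admits a cheap stall or ladder.

**Lemma 1.** *Fix a context and an index $i$ with value $u>0$ and foot $m$. Let $G$ be a set of $m$ arms with the smallest gaps, and let $\sigma=Zs^2+u^2W_M(G)$. Then $c_M(\Delta,i)\le2^{14}\sigma$.*

*Proof.* We may assume that every stall costs more than $2^{14}\sigma$, that is,

$$
m\,v(k)^2>2^{14}k\sigma\quad\text{for every size }k. \tag{9}
$$

We build a ladder backward from $k_M=k_{M+1}=m$. For $j=M,\dots,1$ we also find an arm $b_j$ and a number $\eta_j$ such that

- (a) $\eta_j\ge|e_j(b_j)|$ and $4\eta_j\ge\max\{g(b_j),v(k_j)\}$;
- (b) $k_{j+1}W_j(b_j)\,\eta_j^2\le16\sigma$;
- (c) $k_jW_{j+1}(b_j)\le2Z$.

*Start.* For $a\in G$, put $\eta(a)=\max(u,|e_M(a)|)$. Then
$$\sum_{a\in G}\Big(\frac{W_M(a)\eta(a)^2}\sigma+\frac{W_{M+1}(a)}Z\Big)\le2.$$
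Choose $b_M\in G$ whose term is at most $2/m$, and set $\eta_M=\eta(b_M)$. This gives (b) and (c). Property (a) holds because $g(b_M)\le u=v(m)$.

*The next size.* Suppose (a)–(c) hold at $j+1$, where $j\ge0$. Write $b=b_{j+1}$, $\eta=\eta_{j+1}$ and $\kappa=1/W_{j+1}(b)\le K$. By (b), (a) and (9), in that order,

$$
\kappa\ \ge\ \frac{m\eta^2}{16\sigma}\ \ge\ \frac{m\,v(k_{j+1})^2}{256\,\sigma}\ >\ 64k_{j+1}. \tag{10}
$$

Let $k_j$ be the power of two in $(\kappa/4,\kappa/2]$. Then $k_{j+1}<k_j\le K/2$, and rung $j+1$ satisfies
$$\frac{k_{j+2}}{k_j}v(k_{j+1})^2\le\frac{64\,k_{j+2}\eta^2}\kappa\le2^{10}\sigma.$$
If $j=0$, the ladder is complete and the lemma follows.

Otherwise put $v=v(k_j)$. By (9) and (10), $mv^2>2^{12}\kappa\sigma\ge2^8m\eta^2$, so $\eta<v/16$. Property (a) now gives $g(b)<v/4$ and $u<v$. In particular, $v=\Delta_{k_j}$. It remains to choose $b_j$ and $\eta_j$.

*Case 1: $|e_j(b)|\ge v/4$.* Take $b_j=b$ and $\eta_j=|e_j(b)|$. Then (a) holds, and (c) follows from $k_j\le\kappa/2$. Since $|e_{j+1}(b)|\le\eta\le\eta_j/4$, the estimate of $b$ was revised by
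$$|\hat f_{j+1}(b)-\hat f_j(b)|\ge\tfrac34\eta_j.$$
Since $W_j\le W_{j+1}$, we also have $\sum_aW_j(a)(\hat f_{j+1}(a)-\hat f_j(a))^2\le4s^2$. Property (c) at $j+1$ and the revision term in (2) give
$$\frac{2Z}{k_{j+1}}\ \ge\ W_{j+2}(b)\ \ge\ \frac{9\,W_j(b)\eta_j^2}{64\,s^2}.$$
This implies (b).

*Case 2: $|e_j(b)|<v/4$.* Then $\hat f_j(b)>\max_af^*(a)-v/2$. The rank term in (2) gives $\mathrm{rank}_j(b)\ge\kappa\ge2k_j$. Fewer than $k_j$ arms have gap below $v=\Delta_{k_j}$. So at least $k_j$ arms $a$ satisfy both $g(a)\ge v$ and $\hat f_j(a)\ge\hat f_j(b)$. Each of them has
$$e_j(a)>g(a)-v/2\ge g(a)/2.$$
By averaging, one of them satisfies
$$\frac{W_j(a)e_j(a)^2}\sigma+\frac{W_{j+1}(a)}Z\le\frac2{k_j}.$$
Take it as $b_j$, with $\eta_j=e_j(b_j)$. Then (a)–(c) hold. ∎

### B.3 Analyzing the Cover Penalty

Let $C_0=2^{18}$.

**Lemma 2.** *At every context and for every $\gamma>0$,*
$$\langle q_\gamma,g\rangle\le2\psi_M(\Delta,\gamma/C_0)+3\gamma Zs^2.$$

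*Proof.* Let $t=\max\{\psi_M(\Delta,\gamma/C_0),\gamma Zs^2\}$. The claim is clear if no gap exceeds $t$. Otherwise let $i$ be the first index with $\Delta_i>t$, and take $u,m,G$ as in Lemma 1. Every arm of $G$ has gap at most $t$.

We claim that $\gamma uW_M(G)\ge8$. If not, then $\sigma<9u/\gamma$, and Lemma 1 gives $(\gamma/C_0)\,c_M(\Delta,i)\le u$. This means $u\le\psi_M(\Delta,\gamma/C_0)\le t$, a contradiction.

Let $B=\{a:g(a)>2t\}$, $\beta=q_\gamma(B)$ and $y=\sum_{a\in B}q_\gamma(a)g(a)$. Then $y\ge\beta\max(u,2t)$. Form $q'$ from $q_\gamma$ by moving the mass on $B$ to $G$, in proportion to $W_M$. We have
$$\langle q_\gamma-q',g\rangle\ge y-\beta t\ge\frac y2,\qquad\|q'\|^2-\|q_\gamma\|^2\le\frac{2\beta q_\gamma(G)+\beta^2}{W_M(G)}\le\frac{2\beta}{W_M(G)}\le\frac{\gamma y}4.$$
Therefore
$$
\frac y2\le\langle q_\gamma-q',e_M\rangle-\langle q_\gamma-q',\hat f_M\rangle
\overset{(i)}\le s\|q_\gamma-q'\|-\frac{\|q_\gamma-q'\|^2}\gamma+\frac y4
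\overset{(ii)}\le\frac{\gamma s^2}4+\frac y4.
$$
Here (i) uses Cauchy–Schwarz and (5), and (ii) maximizes over $\|q_\gamma-q'\|$. Hence $y\le\gamma s^2$, and $\langle q_\gamma,g\rangle\le2t+y$ gives the claim. ∎

### B.4 Choosing the Penalty

**Lemma 3.** *Under (6) and (8), $\mathrm{Reg}(q_{\hat\gamma})\le\mathrm{Reg}(q_\gamma)+10\gamma Z\bar\xi$ for every $\gamma\in\Gamma$.*

*Proof.* For any pair $\gamma_1>\gamma_2$, Cauchy–Schwarz with (6) and (7) gives

$$
\big|\mathrm{Reg}(q_{\gamma_2})-\mathrm{Reg}(q_{\gamma_1})-\bar D\big|=\big|\mathbb E_x\langle q_{\gamma_1}-q_{\gamma_2},e_M\rangle\big|\le\sqrt{\gamma_1\bar DZ\bar\xi}\le\frac{\bar D+\gamma_1Z\bar\xi}2. \tag{11}
$$

If $\hat\gamma<\gamma$, then (4) gives $\hat D\le2\gamma Z\bar\xi$ for this pair. By (8), $\bar D\le6\gamma Z\bar\xi$, and (11) gives the claim.

If $\hat\gamma>\gamma$, then (4) gives $\hat D\ge2(\hat\gamma-\gamma)Z\bar\xi$. By (8), $\bar D\ge(\hat\gamma-\gamma)Z\bar\xi-\bar\xi/2$. Now (11) gives
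$$\mathrm{Reg}(q_{\hat\gamma})-\mathrm{Reg}(q_\gamma)\le(\hat\gamma Z\bar\xi-\bar D)/2\le\gamma Z\bar\xi.\qquad∎$$

**Proof of Theorem 1.** Assume (6) and (8). We show that for every $\gamma_0>0$,
$$\mathrm{Reg}(q_{\hat\gamma})\le2\,\mathbb E\psi_M(\Delta,\gamma_0)+26C_0MZ^2\gamma_0\bar\xi.$$
The stall $k=m$ costs $u^2\le u$. So if $\gamma_0\le1$, then $\psi_M(\Delta,\gamma_0)=\Delta_K$ and the bound is trivial. It is also trivial if $C_0\gamma_0>n$, because $\bar\xi\ge1/n$. Otherwise pick $\gamma\in\Gamma\cap[C_0\gamma_0,2C_0\gamma_0]$. The bound follows from Lemmas 2 and 3 and from (6), since $\psi_M$ is nonincreasing in $\gamma$.

Take the infimum over $\gamma_0$ and use $Z=O(M\ln K)$. ∎

## C Lower Bound

### C.1 Basic Technical Results

**Lemma 4.**

(a) *The rate $\rho_M(\nu,\xi)$ is nondecreasing in $\xi$ and is at least $\min(\xi,\mathbb E\Delta_K)$. For $h\ge1$, $\rho_M(\nu,h\xi)\le h\rho_M(\nu,\xi)$.*

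(b) *Suppose that with probability at least $w$, some index has value $u$ and cost at most $c$. Then $\rho_M\ge\min(wu,u\xi/c)$.*

(c) *If $\nu$ is a point mass at $\Delta\ne0$, then $\epsilon\le\rho_M\le2\epsilon$, where*
$$\epsilon=\max_{i:\Delta_i>0}\min\{\Delta_i,\ \Delta_i\xi/c_M(\Delta,i)\}.$$

*Proof.* Part (a) follows from the definition and from $\psi_M=\Delta_K$ for $\gamma\le1$. For (b), consider $\gamma\le u/c$ and $\gamma>u/c$ separately. The lower bound in (c) follows from (b). For the upper bound, note that $\psi_M(\Delta,\gamma)\le\epsilon$ whenever $\gamma>\epsilon/\xi$. ∎

**Lemma 5.** *If $\nu'$ is a neighbor of $\nu$, then $\rho_M(\nu',\xi)\le4\rho_M(\nu,\xi)$.*

*Proof.* Take a stall or ladder for $\Delta'$ with value $u>0$, foot $m'$ and cost $c'$. Then $u=\Delta_i$ for some $2\le i\le4m'$, whose foot is $m\le2m'$. We claim that $c_M(\Delta,i)\le4c'$.

If $c'\ge u^2/4$, use the stall $k=m$. Otherwise the stall size, or the ladder size $k_{M-1}$, exceeds $4m'$. Halve the stall size, or each of $k_0,\dots,k_{M-1}$, and change the foot to $m$. The halved sizes still exceed $m$. No $v$ increases, because $\Delta_{k/2}\le\Delta'_k$, and each ratio of sizes grows by a factor of at most four. This proves the claim.

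Hence $\psi_M(\Delta',4\gamma)\le\psi_M(\Delta,\gamma)$ for all $\gamma$, and the lemma follows. ∎

### C.2 Construction

Let $d=\lfloor\ln F/(J\ln K)\rfloor\ge1$, $\xi=d/(96T)$ and $\rho=\rho_M(\nu,\xi)$. By Lemma 4(a),
$$\rho\ge\frac{\rho_M(\nu,\ln F/T)}{192J\ln K}.$$
It therefore suffices to prove a lower bound of $\rho/8$, and we may assume $\rho>0$.

Put $\gamma=\rho/(2\xi)$ and $\psi(\Delta)=\psi_M(\Delta,\gamma)$. The definition of $\rho$ gives $\mathbb E\psi\ge\rho/2$, so $w=\rho/(2\mathbb E\psi)$ is at most one.

**Contexts.** A context is a pair $(\Delta,z)$, where $\Delta\sim\nu$ and the *block* $z$ is independent of $\Delta$. Each $z\in[d]$ has probability $w/d$, and $z=0$ otherwise. Every arm has mean $3/4$ minus its gap. If $z=0$ or $\psi(\Delta)=0$, arm $k$ has gap $\Delta_k$. We call all other contexts *hard*.

**Gaps at hard contexts.** For each $\Delta$ with $\psi(\Delta)>0$, fix a stall or ladder with value $u=\psi(\Delta)$ and cost $c(\Delta)\le\psi(\Delta)/\gamma$. Let $m$ be its foot. Define $\Delta'$ by keeping $\Delta_1,\dots,\Delta_m$ and, for each size $k$, setting all $k$ entries with ranks in $(k,2k]$ equal to $v(k)$.

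Since $v(m)=u$ and $v(k)=\Delta_k$ for $k\ge2m$, the vector $\Delta'$ is a neighbor of $\Delta$. All its entries after the first $m$ are at least $u$.

**Placing the gaps.** We use nested intervals of arms $I_0\supseteq I_1\supseteq\dots\supseteq I_{M+1}$, where $I_0$ starts at arm 1 and $|I_{M+1}|=m$.

- For a ladder, $|I_j|=k_j$ for $j<M$, $|I_M|=2m$, and $v_j=v(k_j)$.
- For a stall $k$, $|I_j|=\max(k,2m)$ and $v_j=v(k)$ for all $j\le M$.

Block $z$ has parameters $\theta_{z,1},\dots,\theta_{z,M+1}\in[K]$. Split $I_{j-1}$ into consecutive intervals of length $|I_j|$. Let $I_j$ be the one indexed by $\theta_{z,j}$ modulo their number. That number divides $K$.

The arms of $I_{M+1}$ get the gaps $\Delta_1,\dots,\Delta_m$. For $0\le j\le M$, the arms of $I_j\setminus I_{j+1}$ get gap $v_j$. For each size $k$, this uses at most the $k$ entries of $\Delta'$ with ranks in $(k,2k]$. The unused entries go to the arms outside $I_0$, in a fixed order.

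Thus the gap vector at a hard context is $\Delta'$ whatever the parameters are. All models share one gap law $\nu'$, a neighbor of $\nu$. When $M\ge L$ there are only stalls, so only $\theta_{z,M+1}$ matters. In either case there are at most $K^{Jd}\le F$ models.

### C.3 Lower Bound Argument

Draw all parameters independently and uniformly. Let $P$ be the joint law of the parameters, the seed, the contexts and the observed rewards.

Fix $z\in[d]$. Define a second law $P_z$ by one change: during batch $j$, at hard contexts of block $z$, every arm of $I_j$ has mean $3/4-v_j$.

Under $P_z$, the reward means in batch $j$ do not involve $\theta_{z,j+1},\dots,\theta_{z,M+1}$. Hence $\theta_{z,j},\dots,\theta_{z,M+1}$ remain independent and uniform given the other parameters and everything the algorithm knows before batch $j$. That information determines the rounds of batch $j$ and the arms played in them.

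In batch $j$, the means under the two laws differ only on $I_{j+1}$ for a ladder, and only on $I_{M+1}$ for a stall. They differ there by at most $v_j$. By the previous paragraph, the conditional probability under $P_z$ that a played arm lies in this set is at most
$$\frac{|I_{j+1}|}{|I_{j-1}|}\le\frac{2k_{j+1}}{k_{j-1}}\ \text{ for a ladder},\qquad\frac mk\ \text{ for a stall}.$$
In both cases the expected squared difference of means is at most $2c(\Delta)$.

For $\mu,\mu'\in[1/4,3/4]$, we have $\mathrm{KL}(\mathrm{Ber}(\mu)\|\mathrm{Ber}(\mu'))\le\frac{16}3(\mu-\mu')^2$. Each round lies in exactly one batch, so the chain rule gives
$$\mathrm{KL}(P_z\|P)\le\frac{32}3\cdot\frac{Tw}d\cdot\frac{\mathbb E\psi}\gamma=\frac{32}3\cdot\frac{T\xi}d=\frac19.$$
By Pinsker's inequality, the total variation distance is below $1/4$.

Let $q$ be the output, and define
$$Y_z=\frac{\mathbb E_\Delta\big[\psi(\Delta)\big(1-q(I_{M+1}\mid\Delta,z)\big)\big]}{\mathbb E\psi}\in[0,1].$$
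Under $P_z$, the parameter $\theta_{z,M+1}$ is independent of $q$ and the other parameters. At each hard context it selects $I_{M+1}$ uniformly from at least two disjoint intervals. So $\mathbb E_{P_z}Y_z\ge1/2$, and therefore $\mathbb E_PY_z\ge1/4$.

Every arm outside $I_{M+1}$ has gap at least $\psi(\Delta)$. It follows that
$$\mathbb E_P\,\mathrm{Reg}(q)\ge\sum_{z=1}^d\frac wd\,\mathbb E\psi\cdot\mathbb E_PY_z\ge\frac{w\,\mathbb E\psi}4=\frac\rho8.$$
Some choice of parameters has expected regret at least this average. This proves Theorem 2. ∎

## D Additional Details

### D.1 Tied Arms and Corollary 1

A stall, and the last rung of a ladder, always cost at least $2mu^2/K$.

Suppose there are $A$ optimal arms and all other gaps equal $u$. Every index of positive value has $m>A/2$. The index $A+1$ has $m\le A$, and its stall $k=K/2$ costs exactly $2mu^2/K$. Lemma 4(c) gives $\rho_M\asymp\min\{u,K\xi/(Au)\}$.

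**Upper bound in Corollary 1.** All costs are at least $u^2/K$. Hence $\psi_M\le K/\gamma$ at every context, and $\rho_M\le2\sqrt{K\xi}$.

Now let $\gamma>K/\Delta_*$, and consider a context where the event in (1) holds. Take a stall or ladder with value $u>0$ and cost $c\le u/\gamma$. Then $u\le K/\gamma<\Delta_*$, which forces $A\ge2$. Also $c<\Delta_*^2/K$.

Let $k$ be the stall size, or $k=k_{M-1}$ for a ladder. If $k>A$, then $v(k)>\Delta_*$. The stall, or rung $M-1$, would then cost more than $\Delta_*^2/K$. So $k\le A$, which gives $c\ge u^2/A$ and $u\le A/\gamma$.

Therefore $\mathbb E\psi_M\le2(A-1+K\lambda)/\gamma$. Optimizing over $\gamma>K/\Delta_*$ gives the bound.

**Lower bound in Corollary 1.** Apply Lemma 4(b) with $i=2$ to three laws that satisfy (1).

1. Let all nonzero gaps equal $u=\max(2\Delta_*,\sqrt{K\xi})$, with a unique best arm. The stall $K/2$ gives $\rho_M\gtrsim\min(\sqrt{K\xi},K\xi/\Delta_*)$.
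2. If $A\ge2$, let $\Delta_2=\dots=\Delta_A=\sqrt{A\xi}$, and let the later gaps be $1/2$. The stall $k\in[A/2,A)$ gives $\rho_M\gtrsim\sqrt{A\xi}$.
3. If $\lambda\ge4K\xi$, let $\Delta_2=\dots=\Delta_K$ equal $\sqrt{K\xi/\lambda}$ with probability $\lambda$, and $1/2$ otherwise. The stall $K/2$ gives $\rho_M\gtrsim\sqrt{K\lambda\xi}$.

If $\lambda<4K\xi$, then $\sqrt{K\lambda\xi}\le2K\xi$ is covered by the first law. ∎

### D.2 Proof of Corollary 2

Constants in this proof depend on $\alpha$ and $M$. We have $u\asymp(m/K)^\alpha$ and $v(k)\asymp(k/K)^\alpha$. The cheapest stall therefore has cost of order $\min(u^2,u^{1/\alpha})$.

For a ladder of cost $c$, put $t_j=v(k_j)/\sqrt c$. Rung $j$ gives $t_{j-1}\gtrsim t_j^{2\alpha}t_{j+1}$. Since $t_{M+1}=t_M$, induction yields $t_{M-l}\gtrsim t_M^{Q_l}$. Using $t_0\le c^{-1/2}$ and $t_M=u/\sqrt c$, we get
$$c\gtrsim u^{2Q_M/(Q_M-1)}.$$

For the converse, let $k_{M-l}$ be
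$$\frac K2\Big(\frac{2m}K\Big)^{(Q_M-Q_l)/(Q_M-1)}$$
rounded down to a power of two. By the recurrence, every rung is of order $u^{2Q_M/(Q_M-1)}$. The differences $Q_l-Q_{l-1}$ obey the same recurrence and start from $0,2\alpha$, so $Q_0<Q_1<\cdots$. The sizes are thus distinct once $m/K$ is below a constant. For larger $m/K$, the value and all costs are of constant order.

Together these bounds give, for every $K$ and $i$,

$$
c_M(\Delta,i)\asymp\Delta_i^{1/r}. \tag{12}
$$

By Lemma 4(c), $\rho_M\asymp\max_{i\ge2}\min\{\Delta_i,\xi\Delta_i^{1-1/r}\}\le\xi^r$. The positive gaps run from $\Delta_2\lesssim\xi^\alpha\le\xi^r$ up to $1/2$, with consecutive ratios at most $2^\alpha$. Some gap is therefore of order $\xi^r$, which gives the matching lower bound. ∎

### D.3 Proof of Corollary 3

Suppose a ladder of positive value costs at most $c_\infty(\Delta,i)/2$. Comparing rung $j$ with the stall $k_j$ gives
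$$\frac{k_{j-1}}m\ge2\cdot\frac{k_j}m\cdot\frac{k_{j+1}}m.$$
So $a_l=\log_2(k_{M-l}/m)$ satisfies $a_{-1}=a_0=0$ and $a_{l+1}\ge1+a_l+a_{l-1}$. By induction, $a_M\ge2^{(M-1)/2}$. Since $a_M<L$, this forces $M<2\log_2L+1$. For all other $M$ we have $c_M\ge c_\infty/2$, and hence $\rho_M\le2\rho_\infty$.

For evenly spaced gaps, put $h=1/(2K)$. Let $R$ be the largest power of two with $R^{S_M}\le K/2$, so that $R\ge K^{1/S_M}/4$. If $R=1$, the claim follows from $\rho_M\ge\rho_\infty$.

Otherwise let $\xi=4h^2/R$. Take $i=2$ and the ladder $k_j=R^{S_{M-j}}$. Since $S_{l+1}=2S_l+S_{l-1}+1$, its cost is $\xi$. Lemma 4(b) gives $\rho_M\ge2h$. On the other hand, $v(k)\ge\max(u,hk)$, so every stall of value $u$ costs at least $uh$. Thus $\psi_\infty=0$ for $\gamma>1/h$, and $\rho_\infty\le\xi/h=4h/R$. The ratio of the two rates is at least $R/2$. ∎

### D.4 Proof of Proposition 1

Let arm $k$ have mean $3/4-\Delta_k$. Put
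$$h=\frac1{2K},\qquad R=\lfloor K^{1/(2^M-1)}\rfloor,\qquad k_j=R^{2^{M-j}-1},\qquad\xi=\frac{9h^2}R.$$
Let $\hat f_j$ equal $f^*$, except that arm 1 is lowered by $3hk_j$.

Arms $2,\dots,k_j+1$ are strictly ahead of arm 1 in each of $\hat f_1,\dots,\hat f_j$. Monotonicity gives $p_{j+1}(1)\le1/(k_j+1)$. Also $p_1(1)=1/K\le1/k_0$. The squared error of $\hat f_j$ under $p_j$ is therefore at most $9h^2k_j^2/k_{j-1}=\xi$.

Since $k_M=1$, the output puts mass at most $1/2$ on arm 1, and its simple regret is at least $h$. For $\alpha=1$, (12) reads $c_M(\Delta,i)\asymp\Delta_i^{2+1/S_M}$. Lemma 4(c) then gives
$$\rho_M\lesssim\xi h^{-1-1/S_M}\lesssim hK^{1/S_M}/R,$$
which proves the stated ratio. Finally, $S_3=8>7$ and $S_{l+1}\ge2S_l+1$, so $S_M>2^M-1$ for all $M\ge3$. ∎
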